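\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rip}[2]{\operatorname{Re}\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}

\title{Optimization and separation are equivalent\\ for weak unitary oracles on quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

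\begin{abstract}
We consider convex sets $K$ in the unit ball of $\C^n$, where $n$ is so large that points have to be stored in the amplitudes of quantum states. A separation oracle then receives $k$ copies of a point, which it may consume, and returns one copy of a normal vector. Since iterates cannot be cloned, running a classical method on such an oracle multiplies the cost by at least $k$ in every iteration.

We show that this exponential cost can be avoided. Suppose the oracle is a unitary that we can invert, and that its precision and error are polynomially small in $\eta$ on the whole complex unit ball. Then we can maximize a linear function over $K$ to precision $\eta$ using $\poly(k,1/\eta)$ queries and $\poly(k,1/\eta)\log n$ other gates. We need no interior point, and no monotonicity or stability of the oracle's answers. We also give the reverse reduction, for sets that contain a ball whose radius is the precision of the oracle. So the Gr\"otschel--Lov\'asz--Schrijver equivalence holds in exponentially large dimension, at inverse-polynomial precision. Membership drops out of the equivalence: both tasks can require $\Omega(\sqrt{n/k})$ membership queries.
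\end{abstract}

\section{Introduction}

A large part of the theory of efficient optimization rests on one theorem of Gr\"otschel, Lov\'asz, and Schrijver~\cite{GLS}: optimizing over a convex set is polynomially equivalent to separating points from it. The theorem is useful because it asks nothing about how the separating hyperplane is chosen. Any procedure that finds a violated constraint will do.

Van Apeldoorn, Gily\'en, Gribling, and de Wolf~\cite{AGGW}, and independently Chakrabarti, Childs, Li, and Wu~\cite{CCLW}, asked how much a quantum computer gains in such reductions. Their oracles take points written in binary and can be queried in superposition. They showed that $\widetilde O(1)$ membership queries suffice for separation in dimension $n$, and hence $\widetilde O(n)$ suffice for optimization, against $\widetilde O(n^2)$ classically~\cite{LSV}. Both optimization bounds are now known to be nearly optimal~\cite{Aug,Chi,Vem}. So the speed-up in that model is quadratic, and merely writing down a query takes $n$ qubits.

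A quantum computer can also hold a vector in the amplitudes of $O(\log n)$ qubits. This is the source of the exponential speed-up for linear systems~\cite{HHL}. Separation makes sense for such points too. For example, the normal of an ellipsoid $\nrm{Ax-b}\le1$ at $x$ is $A^\dagger(Ax-b)$, and a normal of a spectral-norm ball is obtained by filtering out the small singular values of the query. In these examples the answer is manufactured from copies of the query, and it has no short classical description.

The difficulty is iteration. If one copy of the next iterate uses up $k$ copies of the current one, then $T$ iterations cost $k^T$. This is the bottleneck in the quantum gradient descent of Rebentrost et al.~\cite{Reb} and in its successors~\cite{Li,Ngh}. The subgradient method needs $T=\poly(1/\eta)$ iterations for precision $\eta$. The obvious reductions from optimization to separation are therefore either exponential in $1/\eta$ or, if they use tomography, polynomial in $n$.

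Our main result (Theorem~\ref{thm:main}) is a reduction with $\poly(k,1/\eta)$ queries and $\poly(k,1/\eta)\log n$ other gates. It applies to every closed convex subset of the unit ball of $\C^n$. It makes three assumptions about the separation oracle:
\begin{itemize}
\item the oracle is a unitary whose inverse we can apply, as in~\cite{AGGW};
\item it is correct on all complex points of the unit ball;
\item its precision and error are at most a small constant times $\eta^8$.
\end{itemize}
Within these rules the answers may be adversarial. In particular, the classical iteration that they drive may be chaotic. For $n=2^q$ and $\eta=1/\poly(q)$, a separation circuit of size $\poly(q)$ thus gives an optimization circuit of size $\poly(q)$. The polynomial has a very large degree, and we make no claim of practicality.

We also prove a lower bound (Section~\ref{sec:lower}) showing that the efficient reduction of~\cite{AGGW,CCLW} from separation to membership has no analogue here, even when an interior ball is known. Finally, in Section~\ref{sec:reverse} we implement separation using optimization. Table~\ref{tab} compares the two models.

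\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
Given $\to$ implemented & Points in binary & Points in amplitudes\\ \hline
$\mathrm{MEM}\to\mathrm{SEP}$ & $\widetilde\Theta(1)$ & $\Omega(\sqrt{n/k})$ \quad(Theorem~\ref{thm:lower})\\
$\mathrm{SEP}\to\mathrm{OPT}$ & $\widetilde\Theta(n)$ & $\poly(k,1/\eta)$ \quad(Theorem~\ref{thm:main})\\
$\mathrm{OPT}\to\mathrm{SEP}$ & $\widetilde\Theta(n)$ & $\poly(k,1/\eta)$ \quad(Theorem~\ref{thm:reverse})
\end{tabular}
\caption{Quantum queries to a sufficiently precise oracle and its inverse. The middle column follows from~\cite{AGGW,CCLW,Aug} and concerns high precision. The right column is new.}
\label{tab}
\end{table}

\paragraph{The idea.}
We do not try to reproduce the iterates of a classical method. We keep a \emph{library} of query states, and measure progress by the dual bound that their hyperplanes certify. The next query should be a multiple of the library's average normal. Producing copies of it disturbs the library, possibly by a lot.

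We let this happen, but meanwhile evolve the library \emph{with the dual bound as its Hamiltonian}. Whatever states the library drifts to, their hyperplanes are valid, and conservation of energy says that they certify almost the same bound. The new query then records the time average of a drifting normal. To obtain a library that matches it, we freeze the old registers one at a time in random order.

This argument treats each register as many copies of one pure state. The usual error bounds for that approximation grow exponentially with time. In Section~\ref{sec:mf} we show that discarding a few particles at regular times keeps it valid for any polynomial time, in any dimension, if we allow the trajectory to make tiny random jumps.

\paragraph{Related work.}
Polynomial cost in the number of iterations is known for affine updates~\cite{KP}. Carleman methods handle nonlinear dynamics under conditions that limit the strength of the nonlinearity~\cite{Liu,Jen}. Quantum dynamic programming~\cite{Son} trades exponential depth for exponential width. The Hamiltonian updates method~\cite{BKF} uses separation oracles on quantum states, but needs classical descriptions of the hyperplanes. We know of no earlier reduction for general oracles with quantum answers that is subexponential in $1/\eta$ and polylogarithmic in $n$.

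Several of our ingredients are borrowed. Mean-field evolution of many copies was proposed as an algorithm by Lloyd et al.~\cite{Llo}. That decoherence prolongs classical behavior was argued by Zurek and Paz~\cite{ZP}, and proved for a class of Lindbladians by Hern\'andez, Ranard, and Riedel~\cite{HRR}. Our dimension-free version combines Pickl's counting of excitations~\cite{Pic} with decorrelation by conditioning~\cite{BRS,BH}. The outer loop is the Frank--Wolfe method on a regularized dual (see~\cite{Bach}).

\section{Preliminaries}\label{sec:prelim}

We identify $\C^n$ with the span of $\ket1,\dots,\ket n$ in $\cH=\C^{n+1}$, where $n\ge2$. For convexity we regard it as a real space with inner product $\rip xy$. Throughout, $K$ is a closed convex subset of the unit ball. We write $B(K,\eps)$ for the points within distance $\eps$ of $K$, and $B(K,-\eps)$ for the centers of balls of radius $\eps$ contained in $K$.

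For operators, $\nrm\cdot$, $\nrm\cdot_1$ and $\nrm\cdot_2$ are the operator, trace and Hilbert--Schmidt norms. We count arbitrary two-qubit gates. Measurements and random choices can be deferred, so all our procedures are unitary circuits.

A point $x\in\C^n$ is encoded by the projector $\psi_x$ onto the vector $\ket0+x$. Define
\[
w(x):=\bra0\psi_x\ket0=\frac1{1+\nrm x^2},\qquad u(\omega):=\sum_{i=1}^n\bra i\omega\ket0\,\ket i .
\]
Then $u(\psi_x)=w(x)x$, and $\nrm{u(\omega)}\le1/2$ for every state $\omega$. On the unit ball we have $1/2\le w\le1$.

The operator $W:=\sum_{i=1}^n\ket i\bra0\otimes\ket0\bra i$ satisfies
\begin{equation}\label{eq:W}
\tr\big(W(\omega\otimes\omega')\big)=\ip{u(\omega)}{u(\omega')}.
\end{equation}
The observables $W+W^\dagger$ and $i(W-W^\dagger)$ act as Pauli matrices on each plane spanned by $\ket{0,i}$ and $\ket{i,0}$, and vanish elsewhere. So they have norm $1$ and can be measured or exponentiated with $O(\log n)$ gates.

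\subsection{Oracles for convex sets}

We adapt the relational oracles of~\cite{AGGW} to inputs that are quantum states.

\begin{definition}[State oracle]
A \emph{$k$-copy oracle with error $\rho$} is a unitary $U$ on $\cH^{\otimes k}$ and a workspace. The workspace starts in the all-zero state and contains a flag qubit and an answer register $\cH$. For every $x\in\C^n$ with $\nrm x\le1$, applying $U$ to $\psi_x^{\otimes k}$ must leave the flag and the answer register within trace distance $\rho$ of a mixture of valid answers. A \emph{query} is a (possibly controlled) application of $U$ or $U^\dagger$.
\end{definition}

Nothing is promised about the other registers, or about other inputs.

\begin{definition}[Valid answers]\
\begin{itemize}
\item $\mathrm{MEM}_{\eps,\rho}(K)$, on query $x$, may accept if $x\in B(K,\eps)$. It may reject if $x\notin B(K,-\eps)$.
\item $\mathrm{SEP}_{\eps,\rho}(K)$, on query $x$, may accept if $x\in B(K,\eps)$. It may reject and return $\psi_g$ if $\nrm g=1$ and $\rip g{y-x}\le\eps$ for all $y\in B(K,-\eps)$.
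\item $\mathrm{OPT}_{\eps,\rho}(K)$, on query $c$, may return $\psi_x$ if $\nrm x\le1$, $x\in B(K,\eps)$, and $\rip c{y-x}\le\eps$ for all $y\in B(K,-\eps)$. It may answer ``empty'' if $B(K,-\eps)=\emptyset$.
\end{itemize}
\end{definition}

Telling apart two points at distance $\eps$ takes $\Omega(1/\eps^2)$ copies. A polynomial dependence on the precision is therefore built into this model.

\subsection{Cut circuits}

Both of our reductions go through the following notion.

\begin{definition}[Cut circuit]
An \emph{$\ell$-copy cut circuit} is a unitary $C$ on $\cH^{\otimes\ell}$ and an ancilla in a fixed pure state, with an output register $\cH$ and an output qubit. On input $P^{\otimes\ell}$, for a pure state $P$, let $g(P)$ be $u$ applied to the state of the output register, and let $b(P)$ be the expectation of Pauli $Z$ on the output qubit. The \emph{cut} of $P$ is the affine function
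\[
v(P,y):=b(P)+\rip{g(P)}y .
\]
A \emph{use} of the circuit is an application of $C$ or $C^\dagger$, or a preparation of its ancilla.
\end{definition}

We have $\nrm g\le1/2$ and $|b|\le1$. Both are $O(\ell)$-Lipschitz in $P$ with respect to $\nrm\cdot_2$.

Suppose that subcircuits produce states $\omega$ and $\omega'$. Then we can realize the cuts $\pm\rip{u(\omega)}y$, $\pm2\rip{u(\omega)}{u(\omega')}$, $\pm1$ and $0$, the second by measuring $W+W^\dagger$. Choosing a circuit at random gives convex combinations of cuts. Outputting the zero cut unless some measurement outcome occurs multiplies the conditional cut by the probability of that outcome.

\section{Simulating mean-field dynamics for a long time}\label{sec:mf}

\subsection{The simulator}

A \emph{configuration} is a tuple $P=(P_1,\dots,P_S)$ of pure states on $\cH$. We use the distance $d(P,P'):=\sum_s\nrm{P_s-P'_s}_2$. A \emph{mean-field Hamiltonian of order $L$} is a function
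\[
H(P)=\sum_a c_a\tr(h_aP_a),\qquad c_a\ge0,\quad\sum_ac_a\le1 .
\]
Here $h_a$ is Hermitian with $\nrm{h_a}\le1$ and acts on at most $L$ copies of $\cH$, called \emph{slots}. Each slot has a label in $\{1,\dots,S\}$, and $P_a$ is the tensor product of the $P_s$ with those labels.

Let $H_s(P)$ be the Hermitian operator $\partial H/\partial P_s$. The \emph{flow} of $H$ is the Hartree equation
\begin{equation}\label{eq:flow}
\dot P_s=V_s(P):=-i[H_s(P),P_s]=-i\sum_ac_a\sum_{p\text{ labeled }s}\tr_{\ne p}[h_a,P_a],
\end{equation}
where $\tr_{\ne p}$ traces out all slots except $p$. The flow keeps each $P_s$ pure. It conserves $H$, because $\tr(H_s[H_s,P_s])=0$. The last expression in~\eqref{eq:flow} gives
\begin{equation}\label{eq:lip}
\sum_s\nrm{V_s(P)-V_s(P')}_2\le3L^2d(P,P').
\end{equation}

A \emph{schedule} is a list of $Z$ instructions. Each is either ``follow the flow of $H$ for time $\tau$'', with $H$ of order $L$, or ``reset $P_s$ to $\psi_0$''. Let $T\ge1$ be an upper bound on its total time.

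The \emph{simulator} with parameter $M$ has $S$ registers. Each starts with $2M$ particles in state $\psi_0$. At every positive multiple of $T/M$, called a \emph{tick}, each register discards one particle. So all registers hold the same number $N\in[M,2M]$ of particles. A reset replaces the particles of one register by fresh ones. A flow instruction is executed by evolving under
\[
\hat H=N\sum_ac_a\hat h_a ,
\]
where $\hat h_a$ is the average of $h_a$ over all ways of filling its slots with distinct particles from the labeled registers.

The next lemma is the standard combination of random product formulas~\cite{Cam} with sample-based simulation~\cite{LMR}.

\begin{lemma}\label{lem:impl}
Suppose $h_a=\bra{\alpha_a}A_a\ket{\alpha_a}$ for ancilla states $\ket{\alpha_a}$ and Hermitian $A_a$ with $\nrm{A_a}\le1$. Then the simulator can be implemented to error $\zeta$ in $O(M^2T^2/\zeta+Z)$ steps, each of which prepares one ancilla and applies one unitary $e^{-itA_a}$.
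\end{lemma}

\begin{proof}
To advance by time $\tau$, choose $a$ with probability $c_a$, fill its slots at random, apply $e^{-iN\tau A_a}$ with a fresh ancilla, and discard the ancilla. This channel and the exact evolution both equal $\mathrm{id}-i\tau[\hat H,\cdot]+O(N^2\tau^2)$ in diamond norm. Take $\tau$ of order $\zeta/(M^2T)$, and also end a step at every tick and instruction.
\end{proof}

\subsection{Analysis}

Call a state \emph{symmetric} if its density matrix is invariant under permutations within each register. For such a state, let $\sigma_s$ be the marginal of one particle of register $s$. Let $\sigma_{ss'}$ be the marginal of two distinct particles from registers $s$ and $s'$, where $s=s'$ is allowed. Let $P_s$ project onto a top eigenvector of $\sigma_s$, and put $Q_s=1-P_s$. We track
\[
\delta:=\sum_s\tr(Q_s\sigma_s),\qquad \xi:=\max_{s,s'}\nrm{\sigma_{ss'}-\sigma_s\otimes\sigma_{s'}}_2 .
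\]
For a set $I$ of particles, write $\sigma_I$ for their marginal, and $P_I,Q_I$ for the corresponding tensor products. A union bound gives $\tr(P_I\sigma_I)\ge1-|I|\delta$, and therefore
\begin{equation}\label{eq:product}
\nrm{\sigma_I-P_I}_1\le2\sqrt{|I|\delta}.
\end{equation}

Our goal is to keep $\delta$ small. The first lemma will show that ticks keep $\xi$ small. The second says that $\delta$ then grows at rate $\delta^{3/2}$, rather than at rate $\delta$.

\begin{lemma}\label{lem:measure}
There is a measurement on $\cH$ with finitely many outcomes and the following property. Let a two-particle state $\omega$ have marginals $\sigma,\sigma'$, and put $X=\omega-\sigma\otimes\sigma'$. If we measure the second particle, then the conditional state $\tilde\sigma$ of the first satisfies $\E\nrm{\tilde\sigma-\sigma}_2^2\ge\nrm X_2^4/12$.
\end{lemma}

\begin{proof}
Let $\phi\in\cH$ be a standard complex Gaussian vector. Since $\E_\phi\ket\phi\bra\phi=1$, this defines a measurement. Outcome $\phi$ has density $p=\bra\phi\sigma'\ket\phi$ with respect to the Gaussian. This $p$ is a convex combination of standard exponential variables, so $\E_\phi p^3\le6$.

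Put $Y=p(\tilde\sigma-\sigma)=(1\otimes\bra\phi)X(1\otimes\ket\phi)$. Every traceless $A$ has $\E_\phi|\bra\phi A\ket\phi|^2=\nrm A_2^2$. Since $\tr_2X=0$, this applies to each entry of $Y$, and so $\E_\phi\nrm Y_2^2=\nrm X_2^2$. Also $\nrm Y_2^2\le2p^2$. By Cauchy--Schwarz,
\[
\nrm X_2^4\le\E_\phi\big[\nrm Y_2^2/p\big]\cdot\E_\phi\big[p\nrm Y_2^2\big]\le12\,\E\nrm{\tilde\sigma-\sigma}_2^2 .
\]
We used only moments of $\phi$ of order at most $6$. By Carath\'eodory's theorem, some finitely supported distribution has the same moments.
\end{proof}

\begin{lemma}\label{lem:growth}
Consider a symmetric state with $N\ge\max(L,2)$ particles per register. Let a Hermitian $h$ with $\nrm h\le1$ act on at most $L$ particles, and let $\cN$ be the sum of the projectors $Q_s$ on these particles. Then, for an absolute constant $C_0\ge1$,
\[
\big|\langle i[h,\cN]\rangle\big|\le C_0L^5\big(\delta^{3/2}+(\xi+1/N)^{1/4}\big).
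\]
\end{lemma}

\begin{proof}
Let $\Pi_j$ project onto $\cN=j$, and put $\pi_j=\langle\Pi_{\ge j}\rangle$ and $\Delta=\sqrt{\xi+1/N}$.

We first bound the $\pi_j$. Imagine measuring $Q_s$ on every particle, and let $F_s$ be the fraction of register $s$ found in $Q_s$. Then $\E F_s\le\delta$. Two outcomes in register $s$ have covariance $\tr\big((\sigma_{ss}-\sigma_s\otimes\sigma_s)P_s^{\otimes2}\big)\le\xi$, so $\operatorname{Var}F_s\le\Delta^2$. By symmetry, given all the $F_s$, a fixed set of particles is found entirely in $Q$ with probability at most the product of the corresponding $F_s$. Hence $\pi_1\le L\delta$ and $\pi_j\le L^j(\delta^j+j\Delta)$. Using also $\pi_1\le1$, we get
\begin{equation}\label{eq:pi}
\sqrt{\pi_1\pi_2}+\sqrt{\pi_3}=O\big(L^{3/2}(\delta^{3/2}+\sqrt\Delta)\big).
\end{equation}

Let $A=i[h,\cN]$. Then $\nrm A\le2L$ and $\Pi_jA\Pi_j=0$ for all $j$. By Cauchy--Schwarz,
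\[
|\langle\Pi_{\ge1}A\Pi_{\ge1}\rangle|\le4L\sqrt{\pi_1\pi_2},\qquad|\langle\Pi_0A\Pi_{\ge3}\rangle|\le2L\sqrt{\pi_3}.
\]

Up to adjoints, the remaining blocks are $\Pi_0A\Pi_j$ for $j=1,2$. Write $P_I=\ket{\varphi_I}\bra{\varphi_I}$. Since $\Pi_j=\sum_{|I|=j}Q_I\otimes P_{I^c}$, we have
\[
\Pi_0A\Pi_j=\sum_{|I|=j}\ket{\varphi_I}\bra{\chi_I}\otimes P_{I^c}
\]
for vectors $\chi_I$ in the range of $Q_I$ with $\nrm{\chi_I}\le2L$. Replacing $P_{I^c}$ by the identity changes a summand by an operator $A'$ with $A'=\Pi_{\ge1}A'\Pi_{\ge2}$. So it changes its expectation by at most $2L\sqrt{\pi_1\pi_2}$.

After this replacement, the expectation is $\bra{\chi_I}\sigma_I\ket{\varphi_I}$. For $|I|=1$ it vanishes, because $\varphi_I$ is an eigenvector of $\sigma_I$ orthogonal to $\chi_I$. For $|I|=2$ it would vanish if $\sigma_I$ were the product of its marginals, so its absolute value is at most $2L\xi$. Altogether $|\langle A\rangle|=O\big(L^3(\sqrt{\pi_1\pi_2}+\sqrt{\pi_3}+\xi)\big)$. Now use~\eqref{eq:pi} and $\xi\le2$.
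\end{proof}

We now prove the main result of this section. The simulator need not stay near the exact solution of~\eqref{eq:flow}, but it does follow a slightly perturbed solution.

\begin{theorem}\label{thm:shadow}
For every integer $m\ge1$ and $\zeta\in(0,1)$ there is an $M=\poly(S,L,T,Z,m,1/\zeta)$, independent of $n$, with the following property. For every schedule there is a random path of configurations, starting at $(\psi_0,\dots,\psi_0)$, such that:
\begin{enumerate}
\item[(i)] The path obeys the schedule except for finitely many jumps. Their total length $J$ in the distance $d$ satisfies $\E J\le\zeta$.
\item[(ii)] If we stop the simulator after any instruction, then $m$ particles of any register $s$ are within trace distance $\zeta$ of $\E[P_s^{\otimes m}]$, where $P$ is the current point of the path.
\item[(iii)] The distribution of the path up to the end of an instruction does not depend on later instructions.
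\end{enumerate}
\end{theorem}

\begin{proof}
Assume $M\ge L+m$. Call a quantity \emph{negligible} if it is at most $\poly(S,L,T,Z,m)M^{-c}$ for an absolute constant $c>0$. It suffices to show that the errors in (i) and (ii) are negligible. By adding idle time at the end, we may assume that the total time is $T$.

Discarded particles are never used again. We may therefore imagine measuring them, without changing the average state of the others. At each tick, take a pair $(s,s')$ attaining $\xi$ and apply Lemma~\ref{lem:measure} to the particle discarded from $s'$. From now on $\sigma_s,P_s,\delta,\xi$ refer to the state conditioned on all outcomes so far, which is symmetric. Ties are broken by a fixed rule.

At a tick, each $\sigma_s$ changes by an increment of conditional mean zero. A given particle fills a given slot of its label with probability $1/N$. So between ticks and resets,
\begin{equation}\label{eq:sigma}
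\dot\sigma_s=-i\sum_ac_a\sum_{p\text{ labeled }s}\tr_{\ne p}[h_a,\sigma_a],
\end{equation}
where $\sigma_a$ is the marginal on distinct particles with the labels of term $a$. In particular $\sum_s\nrm{\dot\sigma_s}_1\le2L$. Similarly $\nrm{\dot\sigma_{ss'}}_1\le4L$, so $\xi$ changes at rate at most $8L$.

\emph{Step 1: correlations.}
The quantity $\sum_s(1-\tr\sigma_s^2)$ starts at $0$, is nonnegative, and does not increase at resets. At a tick its expectation drops by the expected sum of the squared $\nrm\cdot_2$-norms of the increments. Let $\Lambda$ be the total of these expected drops over all ticks. Then
\begin{equation}\label{eq:Lambda}
\Lambda\le2\,\E\int_0^T\sum_s|\tr(\sigma_s\dot\sigma_s)|\,dt\le4LT .
\end{equation}
By Lemma~\ref{lem:measure}, the value of $\E\xi^4$ just before a tick, averaged over the $M$ ticks, is at most $48LT/M$. At most $Z$ intervals between ticks contain a reset. In each of the others, $\xi$ changes by at most $8LT/M$. Hence $\int_0^T\E\xi\,dt$ is negligible.

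\emph{Step 2: purity.}
The quantity $\delta$ is the minimum of $\sum_s(1-\tr(P_s'\sigma_s))$ over configurations $P'$. So it is concave in the $\sigma_s$, and its upper right derivative is at most its derivative with the $P_s$ held fixed. The latter equals $\sum_ac_a\langle i[h_a,\cN]\rangle$, which Lemma~\ref{lem:growth} bounds.

Put $\delta_0=(C_0L^5T)^{-2}$ and $\delta^*=\min(\delta,\delta_0)$. Between ticks and resets, the upper right derivative of $\delta^*$ is at most
\[
\delta^*/T+C_0L^5(\xi+1/M)^{1/4}.
\]
Resets do not increase $\delta^*$. Ticks do not increase its expectation, by concavity. Gr\"onwall's inequality, Jensen's inequality and Step~1 now show that $\E\delta^*$ is negligible at all times. Since $\delta\le(S/\delta_0)\delta^*$, so is $\E\delta$.

\emph{Step 3: the path.}
Let $P(t)$ be the configuration of top eigenvectors at time $t$. Comparing~\eqref{eq:sigma} with~\eqref{eq:flow} by means of~\eqref{eq:product}, we see that $\E\nrm{\sigma_s-P_s}_1$ and $\E\nrm{\dot\sigma_s-V_s(P)}_1$ are negligible. Since $\tr(P_sV_s(P))=0$, the first inequality in~\eqref{eq:Lambda} shows that $\Lambda$ is in fact negligible.

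The increments of $\sigma_s$ at the ticks are martingale differences. Their sum over any fixed interval therefore has expected norm at most $\sqrt\Lambda$. Thus, for times $t_0\le t$ within one flow instruction,
\[
\E\,\Big\lVert P_s(t)-P_s(t_0)-\int_{t_0}^tV_s(P(t'))\,dt'\Big\rVert_2\quad\text{is negligible.}
\]

Cut the flow instructions into at most $Z+L^2T$ intervals of length at most $1/L^2$. On such an interval $[t_0,t_1]$, let the path follow the exact flow from $P(t_0)$, and then jump to $P(t_1)$. By~\eqref{eq:lip} and Gr\"onwall's inequality, the expected length of this jump is negligible. This proves (i). Part (ii) follows from~\eqref{eq:product} and Step~2. Part (iii) holds because nothing in the construction looks at later instructions.
\end{proof}

\section{Algorithms for optimization using separation queries}\label{sec:alg}

\subsection{Finding a point that satisfies its own cut}

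Fix an $\ell$-copy cut circuit, and a parameter $\beta\le1/2$ such that $1/\beta$ is an integer. For a set $\cA$ of registers, let $g_\cA$ and $b_\cA$ be the averages of $g(P_r)$ and $b(P_r)$ over $r\in\cA$. Their \emph{dual bound} is
\begin{equation}\label{eq:dual}
D(\cA):=b_\cA-\frac{\nrm{g_\cA}^2}{2\beta}=\min_{y\in\C^n}\Big(b_\cA+\rip{g_\cA}y+\frac\beta2\nrm y^2\Big).
\end{equation}
The minimum is attained at $y=-g_\cA/\beta$, and this is the point that we want to query next. It will be stored scaled down by a factor $\theta$. Set
\[
\theta=\beta^5,\qquad R=\ell^2\beta^{-8},\qquad R'=(1-\beta^2)R,\qquad\zeta=\beta^{10}/\ell .
\]
We use a library $\cL$ of $R$ registers, and $\beta^2R$ further registers called \emph{probes}. The schedule consists of $\beta^{-4}$ repetitions of the following stage.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{One stage.} The probes start in $\psi_0$. Set $\cA=\cL$ and $\cF=\emptyset$.
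\begin{enumerate}
\item Repeat the following \emph{round} $R'$ times.
\begin{enumerate}
\item Move a uniformly random register from the active set $\cA$ to the frozen set $\cF$.
\item For time $\tau=\beta^3R/R'$, follow the flow of
\[
H=D(\cA)-\frac{2\beta}R\sum_{\text{probes }e}\operatorname{Im}\ip{g_\cA}{u(P_e)} .
\]
\end{enumerate}
\item The new library consists of $\cF$ and the probes. The $\beta^2R$ registers left in $\cA$ are reset and become the new probes.
\end{enumerate}
\end{minipage}}
\end{center}

By~\eqref{eq:W}, $H$ is a mean-field Hamiltonian of order $2\ell$, except that its coefficients sum to $O(1/\beta)$. We absorb this factor by rescaling time. Each term has the form required by Lemma~\ref{lem:impl}: up to sign, $A_a$ is Pauli $Z$, $W+W^\dagger$ or $i(W-W^\dagger)$, conjugated by one or two copies of $C$. All parameters of the schedule are $\poly(\ell/\beta)$.

We analyze the path given by Theorem~\ref{thm:shadow}. By part (iii), each choice in step~1(a) is uniform in $\cA$ even when conditioned on the path so far.

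\begin{lemma}\label{lem:stage}
In any stage, evaluate $D(\cL)$ at the start and all other quantities at the end of step~1. Then for every probe $e$:
\begin{enumerate}
\item[(a)] $\E D(\cF)\ge\E D(\cL)-O(\beta^3)$;
\item[(b)] $\E\nrm{u(P_e)/\theta+g_\cF/\beta}=O(\beta^3)$;
\item[(c)] $\nrm{P_e-\psi_0}_2\le\beta^4+J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_j,b_j,D_j$ be the values of $g_\cA,b_\cA,D(\cA)$ at the start of round $j$. Let $\bar g,\bar b$ be the averages of $g_j,b_j$ over the $R'$ rounds.

Given the past, the values of $g$ and $b$ on the register frozen in round $j$ have means $g_j$ and $b_j$. Afterwards that register moves only by jumps. By orthogonality of martingale differences,
\begin{equation}\label{eq:frozen}
\E\nrm{g_\cF-\bar g}=O\big(1/\sqrt{R'}+\ell\zeta\big)=O(\beta^4),\qquad|\E b_\cF-\E\bar b|=O(\ell\zeta).
\end{equation}

(a) We follow the value of $H$ through the stage. Flows conserve it. Jumps change it by $O(\ell J/\beta)$ in total. Removing a random register from $\cA$ preserves the conditional means of $b_\cA$ and $g_\cA$, and moves $g_\cA$ by at most $1/(|\cA|-1)$. So the removals lower $\E H$ by at most
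\[
\frac1{2\beta}\sum_{i\ge\beta^2R}i^{-2}=O(\beta^5).
\]
The probe term of $H$ always has absolute value at most $\beta^3/2$. Hence $\E D_j\ge\E D(\cL)-O(\beta^3)$ for every $j$. By concavity, $\bar b-\nrm{\bar g}^2/(2\beta)$ is at least the average of the $D_j$. By~\eqref{eq:frozen}, its expectation is within $O(\beta^3)$ of $\E D(\cF)$.

(c) The flow of a probe is
\[
\dot P_e=\frac\beta R[\Omega,P_e],\qquad\Omega=\ket0\bra{g_\cA}-\ket{g_\cA}\bra0,\qquad\nrm\Omega\le\frac12 .
\]
Its speed is at most $\beta/R$, and the stage lasts for time $\beta^3R$.

(b) We have $u([\Omega,\psi_0])=-g_\cA$. Integrate the flow of the probe, replacing $P_e$ by $\psi_0$ inside the commutator. Since (c) holds throughout the stage, this gives
\[
u(P_e)=-\beta^4\tilde g+O(\beta^8+J),
\]
where $\tilde g$ is the time average of $g_\cA$ over the stage.

It remains to compare $\tilde g$ with $\bar g$. An active register $r$ has $\nrm{H_r}=O(\ell/(\beta|\cA|))$, and $|\cA|\ge\beta^2R$. So throughout round $j$,
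\[
\nrm{g_\cA-g_j}=O\Big(\frac1{\beta^2R}+\frac{\tau\ell^2}{\beta^3R}+\ell J\Big)=O(\beta^6+\ell J).
\]
Together with~\eqref{eq:frozen}, this gives $\E\nrm{\tilde g-g_\cF}=O(\beta^4)$. Hence $\E\nrm{u(P_e)+\beta^4g_\cF}=O(\beta^8)$. Divide by $\theta$.
\end{proof}

So a stage produces the next query point, and leaves us with as many registers as before and nearly the same dual bound. The usual Frank--Wolfe calculation now applies.

\begin{lemma}\label{lem:fw}
Let $P$ be the state of a uniformly random probe at the end of step~1 of a uniformly random stage. Then for every $y$ with $\nrm y\le1$,
\[
\E\,v\big(P,u(P)/\theta\big)\le\max_{P'\text{ pure}}v(P',y)+O(\beta).
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the maximum on the right. By~\eqref{eq:dual}, every library has $D\le\nu+\beta/2$.

Consider one stage. Let $x=-g_\cF/\beta$, and let $\cL'$ be the new library. The probes form a $\beta^2$ fraction of $\cL'$. Expanding the square in $D(\cL')$ gives
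\[
D(\cL')\ge(1-\beta^2)D(\cF)+\beta^2\Big(\operatorname*{avg}_ev(P_e,x)+\frac\beta2\nrm x^2\Big)-\frac{\beta^3}2 .
\]
Let $\bar v$ be the average of $v(P_e,u(P_e)/\theta)$ over the probes. By Lemma~\ref{lem:stage}(a),(b) and $D(\cL)\le\nu+\beta/2$,
\[
\E D(\cL')-\E D(\cL)\ge\beta^2(\E\bar v-\nu)-O(\beta^3).
\]
Sum this over the $\beta^{-4}$ stages. The left side telescopes to $O(1/\beta)$, since $|D|=O(1/\beta)$. So the average of $\E\bar v-\nu$ over the stages is at most $O(\beta)$.
\end{proof}

Lemma~\ref{lem:fw} stores its points at scale $\theta$, and it involves the cuts of all pure states, including those outside the unit ball. We fix both issues by placing a decoder in front of the cut circuit. This increases $\ell$, which is harmless because $\theta$ does not depend on $\ell$.

\begin{lemma}[Decoder]\label{lem:decode}
For every pure state $P$ there are a random bit $f$ and a random point $x$ with $\nrm x\le1$ such that the following hold.
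\begin{enumerate}
\item[(a)] For every $m$, a circuit independent of $P$ turns $\poly(m/\beta)$ copies of $P$ into a state within trace distance $\beta^6$ of $\E[\ket f\bra f\otimes\psi_x^{\otimes m}]$. It uses $\poly(m/\beta)\log n$ gates.
\item[(b)] Suppose $P=\psi_{\theta z}$ with $\nrm{\theta z}\le1$. Then with probability at least $1-\beta^6$, either $f=0$ and $x=z$, or $f=1$, $x=sz$ with $0<s<1$, and $\nrm x\ge1-\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Estimate $q=1-\bra0P\ket0$ by sampling, to within $\theta^2\beta^2/100$ and with failure probability at most $\beta^6/2$. If the estimate exceeds $0.6$, set $f=0$ and $x=0$, and output copies of $\psi_0$. For the analysis, also define $f=0$ and $x=0$ when the estimation fails.

Otherwise $q\le3/4$, so $P=\psi_{\theta z}$ with $\nrm z^2=q/(\theta^2(1-q))$. The estimate gives a number $r>0$ with $\nrm z\le r\le\nrm z+\beta$. Put $s=\min(1,1/r)$ and $x=sz$, and let $f=1$ if and only if $s<1$. This proves (b), since $\nrm{\theta z}\le1$ means $q\le1/2$.

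The contraction $\theta\psi_0+s(1-\psi_0)$, applied as a measurement operator, turns $P$ into $\psi_x$ with probability at least $\theta^2/4$. Applying it to $\poly(m/\beta)$ copies gives $m$ successes except with probability $\beta^6/2$.
\end{proof}

We can now prove the general statement behind both reductions. The extra cut in its proof is a standard way to remove a constraint in online learning~\cite{CO}.

\begin{theorem}\label{thm:core}
Let $v$ be the cut of an $\ell$-copy cut circuit, let $m\ge1$ and let $\beta\in(0,1/2]$. With $\poly(\ell,m,1/\beta)$ uses of the circuit and $\poly(\ell,m,1/\beta)\log n$ other gates, we can prepare a state within trace distance $\beta$ of $\E[\psi_x^{\otimes m}]$, where $x$ is a random point of the unit ball satisfying
\[
\E\,v(\psi_x,x)\le\min_{\nrm y\le1}\ \max_{\nrm{x'}\le1}v(\psi_{x'},y)+\beta .
\]
\end{theorem}

\begin{proof}
It suffices to obtain errors $O(\beta)$ when $1/\beta$ is an integer. Let $\nu$ be the min-max value, attained at $y^*$. Composing the decoder with the given circuit, we build a cut circuit on $\poly(\ell/\beta)$ copies whose cut $v'$ satisfies
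\[
4v'(P,y)=\E\Big[v(\psi_x,y)+f\cdot\big(2\rip{u(\psi_x)}y-1\big)\Big]+O\big(\beta^6(1+\nrm y)\big),
\]
with $(f,x)$ as in Lemma~\ref{lem:decode}. Since $\nrm u\le1/2$, we have $4v'(P,y^*)\le\nu+O(\beta)$ for every pure $P$.

Run the simulator on the schedule for $v'$, and stop at the random probe $P$ of Lemma~\ref{lem:fw}. That lemma gives
\begin{equation}\label{eq:upper}
4\,\E\,v'(P,u(P)/\theta)\le\nu+O(\beta).
\end{equation}

We have $J\le\beta^4$ except with probability $\beta^6$. The exceptional event contributes $O(\beta^6/\theta)=O(\beta)$ to~\eqref{eq:upper}. Outside it, Lemma~\ref{lem:stage}(c) gives $q:=1-\bra0P\ket0\le2\beta^8$. So $P=\psi_{\theta z}$ with $\nrm{\theta z}\le1$, and $\nrm{z-u(P)/\theta}=q\nrm z\le2\beta^3$.

Now consider the two cases of Lemma~\ref{lem:decode}(b). If $f=0$, then $v(\psi_x,z)=v(\psi_x,x)$. If $f=1$, then $v(\psi_x,z)\ge v(\psi_x,x)-\nrm{z-x}/2$, while
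\[
2\rip{u(\psi_x)}z-1=2w(x)\nrm x\big(\nrm x+\nrm{z-x}\big)-1\ge\nrm{z-x}/2-2\beta .
\]
Hence $4v'(P,u(P)/\theta)\ge\E[v(\psi_x,x)\mid P]-O(\beta)$. With~\eqref{eq:upper}, this proves the inequality.

To produce the output, apply the decoder to $\poly(m/\beta)$ particles of the probe. Theorem~\ref{thm:shadow}(ii), applied with this number of particles, bounds the error. Lemma~\ref{lem:impl} bounds the cost.
\end{proof}

\subsection{The reduction}

It remains to choose a cut that combines the objective with the answers of the oracle.

\begin{theorem}\label{thm:main}
There is a constant $c_1>0$ such that the following holds. Let $K$ be a closed convex subset of the unit ball of $\C^n$, let $\eta\in(0,1/2]$, and let $\eps,\rho\le c_1\eta^8$. Given a $k$-copy oracle $\mathrm{SEP}_{\eps,\rho}(K)$ and its inverse, we can implement $\mathrm{OPT}_{\eta,\eta}(K)$ using $\poly(k,1/\eta)$ queries, $\poly(k,1/\eta)$ copies of the objective, and $\poly(k,1/\eta)\log n$ other gates. At a further factor $\poly(m)$ in cost, we can return $m$ copies of the same answer.
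\end{theorem}

\begin{proof}
Let $a=c_1^{1/4}\eta^2$, so that $\eps,\rho\le a^4$. Let $c$ be the objective. On query $x$, let $p(x)$ be the probability that the oracle rejects. Let $G(x)=2u(\omega)$, where $\omega$ is the unnormalized state of the answer register on rejection. For a mixture of valid answers, $G(x)$ is the expected normal, with acceptance counted as $0$.

By the rules in Section~\ref{sec:prelim}, there is an $O(k)$-copy cut circuit, with $\psi_c$ in its ancilla, such that
\[
8v(\psi_x,y)=w(x)\Big(\rip{G(x)}{y-x}+\frac{a^2}2p(x)\Big)-a^3w(c)\rip cy .
\]
Here $w(x)\rip{G(x)}x=2\rip{u(\omega)}{u(\psi_x)}$. The other factors $w(x)$ come from testing whether a copy of $\psi_x$ is in the state $\ket0$.

Apply Theorem~\ref{thm:core} with $\beta=a^4$ to obtain $k+m$ copies of a random $x$. Query the oracle on $k$ of them. If it accepts, return the other copies, and otherwise answer ``empty''.

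If $B(K,-\eta)$ is empty, this answer is valid unless the oracle accepts wrongly. The error is then at most $\rho+\beta$. So assume that $B(K,-\eta)$ contains a point $y_0$.

Let $y^*$ maximize $\rip cy$ over $B(K,-a^2)$, and let $h$ be the maximum. For any valid normal $g$ we have $y^*+(a^2-\eps)g\in B(K,-\eps)$, and hence
\[
\rip g{y^*-x}\le2\eps-a^2\le-a^2/2 .
\]
The bracket in the definition of $v$, at $y=y^*$, is the expectation of an observable of norm at most $3$ on the flag and answer register. We have just shown that it is nonpositive on valid answers. Thus $8v(\psi_{x'},y^*)\le6\rho-a^3w(c)h$ whenever $\nrm{x'}\le1$. Theorem~\ref{thm:core} gives
\begin{equation}\label{eq:final}
\E\Big[\frac{a^2}2w(x)p(x)+a^3w(c)\big(h-\rip cx\big)\Big]\le14a^4 .
\end{equation}

Since $h-\rip cx\ge-2$, this implies $\E p(x)=O(a)$. A point outside $B(K,\eps)$ has $p(x)\ge1-\rho$. So except with probability $O(a)$, the final query accepts and $x\in B(K,\eps)$.

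Moving any point of $K$ a fraction $a^2/\eta$ of the way to $y_0$ puts it in $B(K,-a^2)$. So every $x\in B(K,\eps)$ has $\rip cx\le h+\eps+2a^2/\eta=h+O(a)$. The negative part of $h-\rip cx$ therefore has expectation $O(a)$. By~\eqref{eq:final}, so does its positive part. Markov's inequality gives $\rip cx\ge h-\eta$ except with probability $O(a/\eta)$.

Since $B(K,-\eta)\subseteq B(K,-a^2)$, such an $x$ is a valid answer. The total error is $O(c_1^{1/4}\eta)$, which is at most $\eta$ for small enough $c_1$.
\end{proof}

\section{A lower bound for membership queries}\label{sec:lower}

The reduction of~\cite{AGGW} from separation to membership uses a precision that is polynomially small in $n$. A state oracle with that precision would need $\poly(n)$ copies. The next theorem shows that no other method avoids a polynomial dependence on $n$. Its proof is the hybrid argument of~\cite{BBBV}.

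\begin{theorem}\label{thm:lower}
Let $\eps,\rho\in(0,1/3]$. There is a $k=O(\eps^{-2}\log(1/\rho))$ such that, for large $n$, implementing either $\mathrm{SEP}_{0.01,0.01}(K)$ or $\mathrm{OPT}_{0.01,0.01}(K)$ from an arbitrary $k$-copy oracle $\mathrm{MEM}_{\eps,\rho}(K)$ takes $\Omega(\sqrt{n/k})$ queries. This holds even if $K$ contains a known ball of radius $1/4$.
\end{theorem}

\begin{proof}
Write $e_j=\ket j$. Put $a_0=e_1$, and $a_j=(e_1-e_j)/\sqrt2$ for $2\le j\le n$. Let $K_j$ be the part of the unit ball where $\rip{a_j}x\le0$. Every $K_j$ contains the ball of radius $1/4$ around $-e_1/2$.

By sampling $\ket0\bra{a_j}+\ket{a_j}\bra0$ on $k/2$ copies, a unitary $T_j$ determines the sign of $\rip{a_j}x$, and accepts if it is negative. It errs with probability at most $\rho/2$ whenever $|\rip{a_j}x|>\eps/2$. So $T_j$ is a membership oracle for $K_j$.

Let $\Pi_j$ project onto the event that at least one of the other $k/2$ copies is in state $\ket j$. Define
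\[
U_0=T_0,\qquad U_j=T_j\Pi_j+T_0(1-\Pi_j).
\]
If $|x_j|>\eps/2$, then the event occurs with probability at least $1-\rho/2$. If $|x_j|\le\eps/2$, then the answer of $T_0$ is valid for $K_j$ too, except with probability $\rho/2$. So $U_j$ is an oracle $\mathrm{MEM}_{\eps,\rho}(K_j)$.

We have $U_j-U_0=(T_j-T_0)\Pi_j$, and similarly for inverses and controlled versions. Also $\sum_j\Pi_j\preceq k\cdot1$. Consider an algorithm that makes $Q$ queries, and let $\phi_t$ be its state before the $t$th query to $U_0$. Its final states for $U_j$ and $U_0$ are at distance at most $2\sum_t\nrm{\Pi_j\phi_t}$. The average of this over $j$ is at most $2Q\sqrt{k/(n-1)}$. It remains to show that the average distance must be $\Omega(1)$. We use that $z+e_j/2\in B(K_j,-1/6)$, where $z=e_1/4$.

For optimization, take $c=e_1$. A valid answer has $\operatorname{Re}x_1\le0.01$ for $K_0$, and $\operatorname{Re}x_1\ge0.24$ for $K_j$. The observable $\ket0\bra1+\ket1\bra0$ distinguishes the two outputs with constant bias.

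For separation, query $z$. For $K_j$ the answer must be a normal $g$. Testing it against the point $z+e_j/2+(1/6-0.01)g$ shows that $|g_j|\ge1/4$. So the answer register is found in $\ket j$ with probability at least $1/32-0.01$. For $U_0$, this probability is at most $1/(n-1)$ on average over $j$.
\end{proof}

\section{Separation using optimization queries}\label{sec:reverse}

As in the classical theory, the reverse reduction comes from exchanging the roles of points and normals. An optimizer in direction $c$ is a cut against the claim that $c$ separates.

\begin{theorem}\label{thm:reverse}
There is a constant $c_2>0$ such that the following holds. Let $\eta\in(0,1/2]$ and $\eps,\rho\le c_2\eta$. Let $K$ be a closed convex subset of the unit ball of $\C^n$ with $B(K,-\eps)\neq\emptyset$. Given a $k$-copy oracle $\mathrm{OPT}_{\eps,\rho}(K)$ and its inverse, we can implement $\mathrm{SEP}_{\eta,\eta}(K)$ using $\poly(k,1/\eta)$ queries, $\poly(k,1/\eta)$ copies of the query point, and $\poly(k,1/\eta)\log n$ other gates.
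\end{theorem}

\begin{proof}
Let $z$ be the point to be separated, and let $\omega_c$ be the state of the answer register on query $c$. With $\psi_z$ in the ancilla, we realize the cut
\[
2v(\psi_c,c')=w(z)\rip{u(\omega_c)}{c'}-\bra0\omega_c\ket0\,\rip{u(\psi_z)}{c'} .
\]
The answer ``empty'' is never valid. So for $\nrm c,\nrm{c'}\le1$ we have
\begin{equation}\label{eq:rev}
2v(\psi_c,c')=w(z)\,\E_y\big[w(y)\rip{y-z}{c'}\big]+O(\rho),
\end{equation}
where $y$ is drawn from a distribution on valid answers to $c$.

A \emph{trial} runs Theorem~\ref{thm:core} with $\beta=c_2\eta^3$ to get copies of a random $c$. It then estimates $v(\psi_c,c)$ to within $\eta/200$, with failure probability at most $\beta$. This is possible by sampling, using~\eqref{eq:W} and an estimate of $w(c)$. The trial \emph{passes} if the estimate is at most $-\eta/50$. We run $O(\eta^{-1}\log(1/\eta))$ trials and accept $z$ if none passes. The preparation errors and estimation failures total at most $\eta/3$ for small $c_2$, and we disregard them below.

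Suppose $z\notin B(K,\eta)$. Then some unit vector $c^*$ satisfies $\rip{y-z}{c^*}\le-\eta/2$ for all $y\in B(K,\eps)$. By~\eqref{eq:rev} and Theorem~\ref{thm:core},
\[
\E\,v(\psi_c,c)\le-\eta/16+O(\rho)+\beta\le-\eta/20 .
\]
Since $v(\psi_c,c)\ge-1$, it is at most $-\eta/40$ with probability at least $\eta/40$. In that case the trial passes. So we accept wrongly with probability at most $\eta/3$.

Now suppose that a trial passes, so that $v(\psi_c,c)\le-3\eta/200$. By~\eqref{eq:rev}, some valid answer $y$ to $c$ has $\rip c{y-z}\le-\eta/50$. Hence $\nrm c\ge\eta/100$. Moreover, every $y'\in B(K,-\eps)$ satisfies $\rip c{y'-z}\le\eps-\eta/50\le0$. So $g=c/\nrm c$ is a valid normal. Estimating $\nrm c$ and filtering as in Lemma~\ref{lem:decode} turns $\poly(1/\eta)$ further copies of $\psi_c$ into a state within trace distance $\eta/3$ of $\psi_g$. We reject and return this state.
\end{proof}

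\section{Discussion and future work}

Our results leave several questions open.
\begin{itemize}
\item What is the true query complexity of optimization from separation? Our polynomial has a very large degree. Much of the loss is in Theorem~\ref{thm:shadow}, which controls the whole path although we use only a few of its statistics.
\item Is the inverse of the oracle necessary? We need it to turn the dual bound into a Hamiltonian. We expect that an oracle given only as a channel can force a cost exponential in a power of $1/\eta$, but we have not proved this.
\item Can one tolerate constant error $\rho$? Majority voting does not apply directly to answers that are quantum states.
\item Is there an analogue for convex sets of density matrices? Some restriction is needed there, because linear optimization over all states already includes finding ground states.
\end{itemize}

\end{document}
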